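\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\TS}{\mathrm{TS}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Direct View of the Thompson Sampling Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu, Namkoong, and Zeevi showed that two-armed Thompson Sampling solves a small optimization problem in every round: its expected reward minimizes squared regret plus a linear penalty, whose coefficient is the covariance between the reward gap and its sign. We give a simpler proof of this theorem. Relative to the second arm, the oracle earns the expectation of a product, and Thompson Sampling earns the product of the expectations. The difference is a covariance by definition. The penalty coefficient is therefore twice the regret of Thompson Sampling, which is exactly the first-order condition of the optimization problem. The argument needs only finite posterior means and extends to any number of arms.
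\end{abstract}

\noindent\textit{Key words:} Thompson Sampling, Multi-armed Bandit, Online Optimization, Covariance

\section{Introduction}

\textbf{Background and motivation.}
The algorithm of \citet{thompson1933} pulls each arm of a bandit with the posterior probability that this arm is the best one. Its definition involves no objective function, and much of its theory concerns the regret it accumulates over many rounds \citep[e.g.,][]{agrawal2012,russo2016}. \citet{qu2025} asked what it optimizes within a single round. They derived a Bellman equation for cumulative squared regret and found that, with two arms, the optimal policy minimizes instantaneous squared regret plus a multiple of the expected reward. The multiplier is called the \emph{regularizer}. Their main theorem (Theorem~1 there) states that Thompson Sampling does the same, with the covariance between the reward gap and its sign as its regularizer.

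Their proof, the only earlier one we know of, is a short verification in two stages.\footnote{We refer to the arXiv version of May 2026. We have not seen the full text of the ICML 2026 paper \emph{What Does Thompson Sampling Optimize?}, which appears to be a conference version.} The first stage expands the covariance into four terms according to the sign of the gap, and cancels two of them. The second writes the expected best reward as a weighted average of two representations, one based at each arm, and inserts the first formula. This gives six terms, four of which cancel.

Identities that link regret with covariance are not new. In bounding the information ratio, \citet{russo2016} write the one-round regret of Thompson Sampling as
\[
\sum_k P(A^*=k)\bigl(\E[\theta_k\mid A^*=k]-\E\theta_k\bigr),
\]
where $\theta_k$ is the mean reward of arm $k$ and $A^*$ is the best arm. The $k$-th summand is the covariance of $\theta_k$ with the indicator of $\{A^*=k\}$. In stochastic programming, \citet[Proposition~5]{aldridge2026} splits the value of perfect information into a covariance and a residual. For a linear objective on the simplex, that formula rearranges to the same identity. Our contribution is to observe that this identity is the first-order condition in the theorem of \citet{qu2025}, and to prove the theorem accordingly. We derive what we need from the definitions and use none of the cited results.

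\medskip
\noindent\textbf{Main contributions and overview of key ideas.}
Let $\Delta=\theta_1-\theta_2$, let $I$ be the indicator of $\{\Delta>0\}$, and measure rewards relative to arm~2. Placing weight $w$ on arm~1 then earns $\Delta w$. The oracle uses $w=I$, while Thompson Sampling uses $w=\E I$. Hence
\[
\text{one-round regret of Thompson Sampling}=\E[\Delta I]-\E\Delta\,\E I=\cov(\Delta,I).
\]
\begin{itemize}
\item This subtraction replaces both stages of the original proof. Its ingredients already occur in that proof, but once they are compared directly there is no need to split by sign, to use a second representation of the maximum, or to derive an intermediate formula for the covariance.
\item The argument produces the regularizer, which need not be known in advance, and gives it a meaning: it is twice the one-round regret of Thompson Sampling.
\item The same subtraction gives the regularizer for $K$ arms.
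\end{itemize}

Section~\ref{sec_pre} fixes the notation. Section~\ref{sec_online} states the theorem and its extension to more arms, and Section~\ref{sec_proof} proves both.

\section{Preliminaries}
\label{sec_pre}

\subsection{Bayesian bandits}
Fix a round $t$, and let $\pi_t$ be the posterior distribution of the mean rewards $\theta=(\theta_1,\theta_2)$. Only this round matters, so $P$, $\E$, and $\cov$ always refer to $\pi_t$. We assume that $\E|\theta_1|$ and $\E|\theta_2|$ are finite, as the statement of the theorem requires. Otherwise $\pi_t$ is arbitrary: it may have atoms, and the arms may be dependent. The covariance $\cov(X,Y)=\E[XY]-\E X\,\E Y$ is only applied to an integrable $X$ and a bounded $Y$, so it is always finite.

A policy that pulls the arms with probabilities $(q_1,q_2)$ has expected reward $x=q_1\E\theta_1+q_2\E\theta_2$ and one-round regret $\E\max(\theta_1,\theta_2)-x$. The feasible values of $x$ form the closed interval between $\E\theta_1$ and $\E\theta_2$.

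\subsection{Thompson Sampling}
Thompson Sampling takes one draw from $\pi_t$ and pulls the arm with the larger coordinate. As in \citet{qu2025}, ties go to arm~2, so its expected reward is
\begin{equation}
\label{eqn_ts}
x_t^\TS=P(\theta_1>\theta_2)\,\E\theta_1+P(\theta_1\leq\theta_2)\,\E\theta_2.
\end{equation}
The sign of the gap records which arm is selected, so $\sign(0)=-1$. This convention is implicit in their proof; see also Remark~\ref{rem_ties}.

\section{Online Optimization Form}
\label{sec_online}

\subsection{Two arms}
We now state Theorem~1 of \citet{qu2025}, with the range of the decision variable made explicit.

\begin{theorem}[Online optimization; Qu, Namkoong, and Zeevi]
\label{thm_ts}
Let $\nu^\TS(\pi_t)=\cov(\theta_1-\theta_2,\sign(\theta_1-\theta_2))$. Then
\[
x_t^\TS=\argmin_x\Bigl[\bigl(\E\max(\theta_1,\theta_2)-x\bigr)^2+\nu^\TS(\pi_t)\,x\Bigr].
\]
The minimizer is unique, whether $x$ ranges over the feasible interval or over $\mathbb{R}$.
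\end{theorem}

The proof is given in Section~\ref{sec_proof}. It does not depend on the two remarks below.

\begin{remark}[Regularizer and regret]
For any number $\nu$, the minimizer over $\mathbb{R}$ of $(\E\max(\theta_1,\theta_2)-x)^2+\nu x$ is the point at which the regret equals $\nu/2$. Every policy therefore has an online optimization form, with twice its own one-round regret as regularizer. The part of Theorem~\ref{thm_ts} that is specific to Thompson Sampling is that this regret is a covariance.
\end{remark}

\begin{remark}[Ties]
\label{rem_ties}
If ties go to arm~1 with probability $\rho$, set $\sign(0)=2\rho-1$. The proof then applies unchanged, with $I=\rho$ on $\{\theta_1=\theta_2\}$. In particular, $\sign(0)=0$ corresponds to breaking ties by a fair coin. The two conventions do have to match. If $\theta_2\equiv0$, $\theta_1$ is uniform on $\{0,1\}$, and $\sign(0)=0$, then the minimizer is $3/8$. This is the expected reward with fair tie-breaking, whereas \eqref{eqn_ts} equals $1/4$.
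\end{remark}

\subsection{More than two arms}
Let $\theta_1,\dots,\theta_K$ be integrable under $\pi_t$. Let $I_k$ be the indicator that arm $k$ is the best, with ties going to the largest index. Thompson Sampling pulls arm $k$ with probability $\E I_k$, so its expected reward is $x_t^\TS=\sum_k\E\theta_k\,\E I_k$.

\begin{proposition}[$K$-armed regularizer]
\label{prop_k}
Let $\nu^\TS(\pi_t)=2\sum_{k=1}^K\cov(\theta_k,I_k)$. Then $x_t^\TS$ is the unique minimizer over $\mathbb{R}$ of
\[
\bigl(\E\max_k\theta_k-x\bigr)^2+\nu^\TS(\pi_t)\,x.
\]
\end{proposition}

For $K=2$ we have $I_2=1-I_1$, and this regularizer is the one in Theorem~\ref{thm_ts}. For $K>2$ the proposition characterizes the expected reward of Thompson Sampling, which in general does not determine the pulling probabilities.

\section{Proofs}
\label{sec_proof}

\begin{proof}[Proof of Theorem~\ref{thm_ts}]
Let $\Delta=\theta_1-\theta_2$ and $I=\mathbf{1}\{\Delta>0\}$, so that $\sign(\Delta)=2I-1$. By definition,
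\[
\max(\theta_1,\theta_2)=\theta_2+\Delta I
\qquad\text{and}\qquad
x_t^\TS=\E\theta_2+\E\Delta\,\E I.
\]
Taking the expectation of the first identity and subtracting the second gives
\[
\E\max(\theta_1,\theta_2)-x_t^\TS=\cov(\Delta,I)=\nu^\TS(\pi_t)/2.
\]
The derivative of the objective is thus $2\bigl(x-\E\max(\theta_1,\theta_2)\bigr)+\nu^\TS(\pi_t)=2(x-x_t^\TS)$. Hence its unique minimizer over $\mathbb{R}$ is $x_t^\TS$, which is feasible by \eqref{eqn_ts}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_k}]
Since $\max_k\theta_k=\sum_k\theta_kI_k$,
\[
\E\max_k\theta_k-x_t^\TS=\sum_{k=1}^K\bigl(\E[\theta_kI_k]-\E\theta_k\,\E I_k\bigr)=\nu^\TS(\pi_t)/2.
\]
The derivative of the objective is again $2(x-x_t^\TS)$.
\end{proof}

\end{document}
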